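# Minimax rates for isometric manifold learning from noisy samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as Isomap aim to recover the intrinsic coordinates of a manifold that is isometric to a convex domain. Optimal error rates for this task have been studied for data lying exactly on the manifold. In this paper, we consider $n$ points drawn from an unknown density on such a manifold, of dimension $d$ and bounded curvature, and observed with Gaussian noise of level $\sigma$. We show that in high ambient dimension the minimax rate for the coordinate map is
$$n^{-2/d}+\sigma^2+(\sigma^2/n)^{4/(d+8)},$$
up to a factor $n^{o(1)}$, at every noise level. The upper bound holds in all ambient dimensions, up to logarithms. Over a range of noise levels, the coordinates can be learned polynomially faster than any estimator can locate the manifold.

**Keywords:** manifold learning; isometric embedding; minimax rates; measurement error; quadratic functionals

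## 1 Introduction

Manifold learning looks for low dimensional coordinates for data concentrated near a submanifold of $\mathbb R^D$. In the setting for which Isomap was designed ([18], [6]), the submanifold is a convex domain of $\mathbb R^d$ that has been bent without stretching, and the task is to unroll it. Sensitivity to noise was among the first objections raised against Isomap ([5]). It is therefore natural to ask how well *any* method can unroll a manifold from noisy data.

The optimality question was posed for noiseless uniform samples in [4, Section 7.1]. In [3], noiseless points forming an $\epsilon$-covering are shown to allow an error of order $\epsilon^2$, which is optimal for the worst such covering. For random noiseless samples, [1] finds the minimax relative error of geodesic distances. Both papers reconstruct the manifold and bound the metric error by the Hausdorff error of the reconstruction. Noise has mainly been studied for reconstruction itself. The rate is logarithmic under Gaussian noise of fixed level ([12]), and accuracy of order $\sigma^2$ is attainable from sufficiently many points ([10]). A rate $(\sigma^2\log n/n)^{2/(d+4)}$ is obtained in [16] for bounded, nearly orthogonal noise. To our knowledge, the minimax rate for unrolling from noisy samples has remained open.

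We determine this rate in high ambient dimension, when the sampling density is unknown and bounded above and below. We also show that it cannot, in general, be reached by bounding the Hausdorff error. Our estimator starts from a reconstruction, estimates how much that reconstruction distorts lengths, and solves a linear equation to undo the distortion.

As an illustration, take a surface ($d=2$) with $\sigma=n^{-a}$. The minimax error is $n^{-e+o(1)}$, with $e$ as follows.

| Noise level | $0<a\le 1/3$ | $1/3\le a\le 3/4$ | $a\ge 3/4$ |
|---|---|---|---|
| Exponent $e$ | $2a$ | $2(1+2a)/5$ | $1$ |

At $\sigma=n^{-1/2}$, no estimator locates the surface more accurately than order $n^{-2/3}$, yet it can be unrolled with error $n^{-4/5+o(1)}$.

Several ingredients are classical. We correct for measurement error as in [15]. Undersmoothing a quadratic functional and removing its diagonal terms goes back to [7], and lower bounds from random signs are standard ([14]). Moment matching ([19]) and priors that couple the design to the signal ([17]) are also known. The additional difficulty here is that every hypothesis must be exactly flat, so the stretching of different parts of the manifold cannot be chosen independently.

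*Section 2* collects the results we quote. *Section 3* gives the model and the estimator, and *Section 4* states the guarantees. *Section 5* discusses their limits. All proofs are in *Section 6*.

## 2 Background notations, definitions and results

### 2.1 Notations

We write $\nabla u$ for a Jacobian matrix and $\operatorname{sym}A=(A+A^T)/2$. For a vector $N$, the matrix $\nabla^2u\cdot N$ has entries $\langle\partial_i\partial_ju,N\rangle$. For a convex set $\Omega$, let $\Omega_r$ be the set of centres of balls of radius $r$ contained in $\Omega$. Rigid motions include reflections. The space $H^{-1}(A)$ is the dual of $H^1_0(A)$.

Integers $1\le d<D$ and a number $\Lambda\ge1$ are fixed throughout, and $\rho=1/\Lambda$. Unless stated otherwise, constants $c,C$ and those implicit in $O(\cdot)$ depend only on $d,D,\Lambda$.

### 2.2 Preliminaries on flat submanifolds

**Definition 1 (Admissible embedding).** Let $\Omega\subset\mathbb R^d$ be compact and convex, with diameter at most $\Lambda$. A smooth map $u:\Omega\to\mathbb R^D$ is *admissible* if
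$$\nabla u^T\nabla u=I,\qquad \|\nabla^2u\|\le\Lambda,\qquad |y-y'|\le\Lambda|u(y)-u(y')|\quad\text{for all }y,y'.$$
The class $\mathcal U$ consists of the admissible pairs $(\Omega,u)$ for which $\Omega$ contains a ball of radius $2\rho$.

By Taylor's formula and [9, Theorem 4.18], $u(\Omega)$ then has reach at least $\Lambda^{-3}$. Since $u$ preserves the lengths of curves, the Lipschitz bound for the nearest point map takes the following form.

**Theorem 1** ([9, Theorem 4.8]). *Let $u$ be admissible and $\delta\le\Lambda^{-3}/2$. Every $z$ within $\delta$ of $u(\Omega)$ has a unique nearest point $u(\Pi_uz)$ in $u(\Omega)$. The map $\Pi_u$ is continuous, and it increases the lengths of curves in this neighbourhood by a factor of at most $1+C\delta$.*

**Theorem 2** (Stability of trilateration; see [4]). *Let $A\subset\mathbb R^d$ have diameter at most $\Lambda$ and contain a ball of radius $\rho$. If $\psi:A\to\mathbb R^d$ changes every distance by at most $\delta\le c$, then $\psi$ is uniformly within $C\delta$ of a rigid motion.*

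Indeed, up to a rigid motion, a point is a Lipschitz function of its distances to the vertices of a nondegenerate simplex and of the edge lengths of that simplex.

### 2.3 Prescribing the strain and the metric

An *infinitesimal rigid motion* is a map $x\mapsto a+Qx$ with $Q^T=-Q$.

**Theorem 3** (Korn's inequality in $L^2$, [2]). *Let $A$ be convex, have diameter at most $\Lambda$ and contain a ball of radius $\rho$. If $t\in L^2(A;\mathbb R^d)$ is orthogonal to the infinitesimal rigid motions, then*
$$\|t\|_{L^2(A)}\le C\|\operatorname{sym}\nabla t\|_{H^{-1}(A)}.$$

The constant is uniform in $A$. To see this, note that second derivatives of $t$ are combinations of first derivatives of $\operatorname{sym}\nabla t$. Then apply $\inf_a\|F-a\|_{H^{-k}}\le C\|\nabla F\|_{H^{-k-1}}$ for $k=1,0$. These inequalities are dual to Bogovskii's estimates, which are uniform over such sets ([11, Section III.3]).

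A map is *free* if its first and second partial derivatives are linearly independent at every point.

**Theorem 4** ([13, Section 5]; see also [20, Section 2]). *Let $V_0$ be smooth and free on a closed ball. Let $O$ be an open set with closure in the interior of the ball, and let $K\subset O$ be compact. There are $c,C>0$, depending on these data, with the following property. For every smooth symmetric matrix field $E$ supported in $K$ with $\|E\|_{C^3}\le c$, there is a smooth $V$, equal to $V_0$ outside a compact subset of $O$, such that*
$$\nabla V^T\nabla V=\nabla V_0^T\nabla V_0+E,\qquad\|V-V_0\|_{C^2}\le C\|E\|_{C^3}.$$

## 3 Model and Methodology

Let $(\Omega,u)\in\mathcal U$ and $\mathcal M=u(\Omega)$. Let $f$ be a probability density on $\Omega$ with $1/\Lambda\le f\le\Lambda$. All of these are unknown. We observe
$$X_i=u(Y_i)+\sigma Z_i,\qquad i=1,\dots,n,$$
where the $Y_i\sim f$ and $Z_i\sim N(0,I_D)$ are independent and $\sigma\in[0,1]$ is known.

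An estimator is a map $\hat\Phi:\mathbb R^D\to\mathbb R^d$ computed from the data, possibly with randomization. The coordinates are identifiable only up to a rigid motion $G$, so we define the loss and the minimax risk by
$$\mathcal L(\hat\Phi)=\min\Big\{1,\ \inf_G\|\hat\Phi\circ u-G\|_{L^2(\Omega_\rho)}\Big\},\qquad \mathcal R(n,\sigma)=\inf_{\hat\Phi}\sup_{\Omega,u,f}\mathbb E\,\mathcal L(\hat\Phi).$$

**Remark 1.** Tangential noise obscures each individual $Y_i$ by an amount of order $\sigma$, whatever the sample size. The object to be learned is therefore the coordinate map. Its loss also controls the root mean square error of the geodesic distance estimates $|\hat\Phi(z)-\hat\Phi(z')|$ over $z,z'\in u(\Omega_\rho)$.

We use a small constant $\eta$ and large constants $C_0,\dots,C_3$, chosen in this order. Put
$$J=\lceil C_0\log n\rceil,\qquad m=\frac{n}{4(J^2+2J)},\qquad \varepsilon^2=\frac{\sigma^2}{m}.$$
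Half of the sample is set aside. From the other half we form $J^2+2J$ batches with independent Poisson sizes of mean $m$.

### 3.1 Fitting a tangent plane

For an affine function $L$ and a smooth compactly supported function $F$, define $T_LF=LF-\sigma^2\langle\nabla L,\nabla F\rangle$. For vector valued $L$ this is applied componentwise. Gaussian integration by parts gives
$$\mathbb E\,T_LF(x+\sigma Z)=L(x)\,\mathbb EF(x+\sigma Z).\tag{1}$$
Thus weighted moments of the noiseless points can be estimated without bias.

Given an admissible $w$, a point $x_0$ of its domain and a bandwidth $\ell$, define affine functions on $\mathbb R^D$ by
$$p_0=1,\qquad p_j(X)=\frac{\langle\partial_jw(x_0),X-w(x_0)\rangle}{\ell}\quad(1\le j\le d),\qquad z(X)=P(x_0)(X-w(x_0)),$$
where $P=I-\nabla w\nabla w^T$ is the normal projection. Let $k(X)=k_0((X-w(x_0))/\ell)$, where $k_0:\mathbb R^D\to[0,1]$ is smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. We fit $z\approx\sum_j\beta_jp_j$ with coefficients $\beta_j\in\mathbb R^D$.

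> **Algorithm 1: FIT$(w,x_0,\ell)$**
>
> 1. Start from $\beta=0$.
> 2. For each of $J$ batches in turn, compute
> $$\hat H_{ij}=\frac1{m\ell^d}\sum_{X\in\text{batch}}T_{p_j}T_{p_i}k(X),\qquad \hat h_i=\frac1{m\ell^d}\sum_{X\in\text{batch}}T_zT_{p_i}k(X),$$
> and replace $\beta$ by $\beta+\eta(\hat h-\hat H\beta)$.
> 3. Return $\beta$, which we also regard as the affine function $\beta(x)=\beta_0+\sum_{j\ge1}\beta_j(x-x_0)_j/\ell$.

The iteration avoids the bias that would come from inverting a random matrix.

### 3.2 Estimating the coordinates

Define
$$\delta=C_0(\sigma+n^{-1/d})\log n,\qquad \ell_0=C_2(\sigma+m^{-1/d})\log n,\qquad b=\max\{\ell_0,\varepsilon^{2/(d+4)}\}.$$
For $K=1,2,4,\dots$ with $K\le1/b$, define
$$\ell_K=\max\big\{\ell_0,\ b^{3/2},\ (K^{d/2}\varepsilon^2)^{2/(d+8)}\big\}.$$
When $b\le1$, we have $b^{3/2}\le\ell_K\le b$. Fix a smooth function $\chi_0$ supported in $(-1,1)^d$ whose integer translates sum to $1$.

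> **Algorithm 2: UNROLL$(X_1,\dots,X_n,\sigma)$**
>
> 1. Choose $(\Omega',v)\in\mathcal U$ with $v(\Omega')$ within Hausdorff distance $2\delta$ of the reserved half sample. Put $A_j=\Omega'_{j\rho/8}$.
> 2. For each $x_0$ in a $b^2$-net of $A_1$ of size $O(b^{-2d})$, let $\tilde\beta$ be the coordinatewise median of $J$ runs of FIT$(v,x_0,b)$.
> 3. Choose an admissible $w$ on $A_1$ such that $|w-v|\le C_1\delta$ and, for each $x_0$ in the net, the residual $z-\sum_j\tilde\beta_jp_j$ of that fit has norm at most $C_3b^2$ at $w(x_0)$.
> 4. For each $\ell=\ell_K$ and $x_0\in\ell\mathbb Z^d\cap A_3$, let $\beta^{x_0}=\mathrm{FIT}(w,x_0,\ell)$. Put $\hat N(x)=\sum_{x_0}\chi_0((x-x_0)/\ell)\beta^{x_0}(x)$. Obtain $\hat N'$ from a second run, and set
> $$\hat S_\ell=\nabla^2w\cdot\hat N-\tfrac12\operatorname{sym}(\nabla\hat N^T\nabla\hat N').$$
> 5. Take a smooth cutoff $\chi$, equal to $1$ on $A_6$ and supported in $A_5$, with $\|\chi\|_{C^1}\le C$. On a torus of side $2\Lambda$ containing $A_1$, let $\mathcal F_K$ project onto the Fourier modes with index of norm in $(K/2,K]$, including the constant mode when $K=1$. Put $\hat S=\sum_K\mathcal F_K(\chi\hat S_{\ell_K})$.
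> 6. Let $\hat t$ minimize $\|\operatorname{sym}\nabla t-\hat S\|_{H^{-1}(A_6)}$ over $t\in L^2(A_6;\mathbb R^d)$ orthogonal to the infinitesimal rigid motions.
> 7. Return $\hat\Phi=\Pi_w-\hat t\circ\Pi_w$, extended by zero where it is undefined.

Different runs use different batches. Within a run, the batches are shared among all $x_0$ and $\ell$. If a step is infeasible, we return zero. The choices in Steps 1 and 3 can be made measurable by taking the first feasible member of a countable dense family, since the truth will satisfy the constraints with room to spare.

## 4 Main results

Write
$$r(n,\sigma)=n^{-2/d}+\sigma^2+(\sigma^2/n)^{4/(d+8)}.$$

### 4.1 The upper bound

**Theorem 5.** *For all sufficiently large $n$ and all $\sigma\in[0,1]$, Algorithm 2 satisfies*
$$\sup_{\Omega,u,f}\mathbb E\,\mathcal L(\hat\Phi)\le C(\log n)^7\,r(n,\sigma).$$

The idea is as follows. Steps 1–3 produce a flat pilot $w$ within $O(b^2)$ of $u$. Projecting onto the pilot gives the true coordinates plus a tangential displacement $t$, which cannot be observed directly. However, both $u$ and $w$ are isometries, and this expresses $\operatorname{sym}\nabla t$ through the normal displacement $N$, which can be estimated. The relation is the strain–displacement relation of shell theory. By Theorem 3 we need this strain only in a weak norm, where local errors average out.

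### 4.2 The lower bound

Each term of $r(n,\sigma)$ corresponds to a way of hiding extra length in fine wrinkles.

**Theorem 6.** *Let $\Lambda\ge\Lambda_0(d)$ and fix $a,\gamma>0$. The following hold for all sufficiently large $n$.*

*(A) If $D\ge d+1$ and $1/n\le\sigma\le n^{-a}$, then $\mathcal R(n,\sigma)\ge c\,\sigma^2/\log n$.*

*(B) If $D\ge d+2^d$ and $(\sigma^2/n)^{4/(d+8)}\ge n^{-2/d}$, then $\mathcal R(n,\sigma)\ge c\,(\sigma^2/n)^{4/(d+8)}$.*

*(C) If $D\ge d+d(d+1)^2$, then $\mathcal R(n,\sigma)\ge n^{-2/d-\gamma}$ for every $\sigma\in[0,1]$.*

In (A), tangential noise blurs the wrinkles. In (B), their random signs are lost in the normal noise. In (C), the density is correlated with the wrinkles in such a way that the sampled regions look unstretched.

**Corollary 1.** *Let $\Lambda\ge\Lambda_0(d)$ and $D\ge d+d(d+1)^2$. Then $\mathcal R(n,\sigma)=n^{o(1)}r(n,\sigma)$, uniformly in $\sigma\in[0,1]$. In particular, for $\sigma=n^{-a}$ the minimax exponent is*
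$$\min\Big\{\frac2d,\ 2a,\ \frac{4(1+2a)}{d+8}\Big\}.$$

For $d\le3$ there are three regimes, with transitions at $a=2/(d+4)$ and $a=(8-d)/(4d)$. For $d\ge4$ there are two, and noise as large as the sample spacing $n^{-1/d}$ leaves the exponent unchanged.

**Corollary 2.** *Let $\Lambda\ge\Lambda_0(d)$, $D\ge d+2^d$ and $\sigma=n^{-a}$ with $1/(d+2)<a<2/d$. For large $n$, every estimator of $\mathcal M$ has worst-case expected Hausdorff error at least $c(\sigma^2/n)^{2/(d+4)}$. This exceeds $\mathcal R(n,\sigma)$ by a positive power of $n$.*

## 5 Conclusion

We have found the minimax exponent for unrolling a manifold of bounded curvature in high ambient dimension, at every level of Gaussian noise. At intermediate noise levels, the intrinsic geometry is easier to learn than the position of the manifold.

The result has limits. The bounds differ by logarithms in regimes (A) and (B), and by $n^{o(1)}$ in regime (C). Part (C) relies on the density being unknown, and says nothing about exactly uniform sampling. We do not claim optimality in small codimension. The loss omits a fixed boundary layer, and $\sigma$ is assumed known. Finally, Steps 1 and 3 search over a function class, so we make no claim about running time.

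## 6 Appendix

### 6.1 Proof of Theorem 5

We may assume that $\ell_0$, and hence $b$, is below any given constant, since otherwise the bound follows from $\mathcal L\le1$. The batches exhaust the sample with probability at most $e^{-cn}$, so we may treat them as independent Poisson processes. Write $\|\cdot\|_{\rm rms}$ for the root mean square of a random variable.

**Lemma 1.** *Suppose that $\sigma\le\ell\le c$, $m\ell^d\ge C$, $x_0\in\Omega_{\rho/16}$, $|u(x_0)-w(x_0)|\le\ell/4$ and $\|\nabla u(x_0)-\nabla w(x_0)\|\le1/2$. Let $\beta^*$ be such that $L=z-\sum_j\beta_j^*p_j$ vanishes on the tangent plane of $\mathcal M$ at $u(x_0)$. Then $\beta=\mathrm{FIT}(w,x_0,\ell)$ satisfies*
$$|\mathbb E\beta-\beta^*|\le C\ell^2,\qquad\|\beta-\beta^*\|_{\rm rms}\le C(\ell^2+\varepsilon\ell^{-d/2}).$$

**Proof.** We have $|\beta^*|\le C\ell$, $\|\nabla L\|\le C$ and $|L(u(y))|\le C|y-x_0|^2$ on $\Omega$. Given $Z$, the event that $X=u(Y)+\sigma Z$ lies in the support of $k$ has probability at most $C\ell^d$. On that event,
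$$|Y-x_0|\le C\ell(1+|Z|),\qquad |L(X)|\le C\ell^2(1+|Z|)^2+C\sigma|Z|.$$
Applying (1) twice gives
$$H:=\mathbb E\hat H=\ell^{-d}\,\mathbb E\big[k(X)\,(pp^T)(u(Y))\big],$$
$$\mathbb E(\hat h-\hat H\beta^*)_i=\ell^{-d}\,\mathbb E\big[k(X)\,(p_iL)(u(Y))\big]=O(\ell^2).$$
The same estimates give $H\preceq CI$. If $|Y-x_0|\le\ell/8$ and $|Z|\le1/8$, then $k(X)=1$. There, $(p_1,\dots,p_d)(u(Y))$ is within $O(\ell)$ of a bounded, uniformly invertible affine function of $(Y-x_0)/\ell$. Hence $H\succeq cI$.

Since $\sigma\le\ell$, the functions $T_{p_i}k$ are $O(1)$ with gradients $O(1/\ell)$. Thus $T_{p_j}T_{p_i}k=O(1)$ and $T_LT_{p_i}k=O(|L|+\sigma)$. The variance formula for Poisson sums yields
$$\|\hat H-H\|_{\rm rms}\le C(m\ell^d)^{-1/2},\qquad\|\hat h-\hat H\beta^*\|_{\rm rms}\le C(\ell^2+\varepsilon\ell^{-d/2}).$$

One iteration sends the error $e=\beta-\beta^*$ to $(I-\eta\hat H)e+\eta(\hat h-\hat H\beta^*)$, and the batch is independent of $e$. For small $\eta$ and large $m\ell^d$, the first term contracts both $|\mathbb Ee|$ and $\|e\|_{\rm rms}$ by a factor $1-c\eta$. Summing the geometric series proves the lemma, because $(1-c\eta)^J\le1/n\le\ell$. ∎

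**Lemma 2.** *With probability $1-O(n^{-3})$, Steps 1–3 are feasible and, after a rigid change of the coordinates on $\Omega$,*
$$\Omega_\rho\subset A_7,\qquad A_1\subset\Omega_{\rho/16},\qquad|u-w|\le Cb^2\ \text{on }A_2,\qquad\|\nabla u-\nabla w\|\le Cb\ \text{on }A_3.$$

**Proof.** We use twice the following consequence of Taylor's formula. A map with bounded second derivatives that is $O(s^2)$ on a ball of radius $s$ has derivative $O(s)$ at the centre.

*The first pilot.* By convexity, a ball of radius $s\le1$ centred in $\Omega$ has probability at least $cs^d$. A union bound shows that, with probability $1-O(n^{-3})$, the reserved half sample is within Hausdorff distance $\delta$ of $\mathcal M$. Step 1 is then feasible, and $v(\Omega')$ is within Hausdorff distance $3\delta$ of $\mathcal M$.

By Theorem 1, the maps $\Pi_v\circ u$ and $\Pi_u\circ v$ are $(1+C\delta)$-Lipschitz. Their compositions in either order are within $C\delta$ of the identity. So $\Pi_v\circ u$ changes distances by at most $C\delta$. By Theorem 2, we may choose coordinates in which it is within $C\delta$ of the identity.

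The convex sets $\Omega$ and $\Omega'$ are now within Hausdorff distance $C\delta$, which gives the two inclusions with room to spare. Moreover, $|u-v|\le C\delta$ on $\Omega\cap\Omega'$, and so $\|\nabla u-\nabla v\|\le C\sqrt\delta$ on $A_1$.

*The second pilot.* Lemma 1 applies in Step 2, and $\varepsilon b^{-d/2}\le b^2$. By Chebyshev's and Hoeffding's inequalities, all the medians satisfy $|\tilde\beta-\beta^*|\le Cb^2$ with probability $1-O(n^{-3})$. Then $u$ is feasible in Step 3.

For any feasible $w$ and any net point $x_0$, the point $w(x_0)$ is within $C\delta\le b$ of $u(x_0)$ and within $Cb^2$ of the tangent plane there. Hence all of $w(A_1)$ is within $Cb^2$ of $\mathcal M$. The map $\psi=\Pi_u\circ w$ is therefore $(1+Cb^2)$-Lipschitz, and it is within $C\delta$ of the identity.

Let $x,x'\in A_2$. By Brouwer's theorem, the segment $[\psi(x),\psi(x')]$ lies in $\psi(A_1)$. Its image under $u$ thus stays within $Cb^2$ of $w(A_1)$. Join the ends of this curve to $w(x)$ and $w(x')$ by segments, and apply Theorem 1 to $w$. This gives $|x-x'|\le|\psi(x)-\psi(x')|+Cb^2$.

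By Theorem 2, $\psi$ is within $Cb^2$ of a rigid motion $G$ on $A_2$, and $G$ is within $C\delta$ of the identity. Replacing $u$ by $u\circ G$ proves the bound on $u-w$. The bound on its derivative follows. ∎

From now on we condition on the data used in Steps 1–3 and assume the conclusion of Lemma 2. On $A_3$, define
$$W=u-w,\qquad t=\nabla w^TW,\qquad N=PW,\qquad B=P\nabla W,\qquad S=\operatorname{sym}\nabla t.$$
Then $t,N=O(b^2)$ and $B,\nabla t=O(b)$. Also $\nabla B=O(1)$ and $\nabla N=B+O(b^2)$.

**Lemma 3.** *We have $\mathbb E\|\hat S-S\|_{H^{-1}(A_6)}\le C(\ell_0^2+\varepsilon^{8/(d+8)})\log n$.*

**Proof.** *The strain identity.* Both $u$ and $w$ are isometric, so $2\operatorname{sym}(\nabla w^T\nabla W)=-\nabla W^T\nabla W$. The second derivatives of $w$ are normal, so $\nabla t=\nabla^2w\cdot N+\nabla w^T\nabla W$. Therefore
$$S=\nabla^2w\cdot N-\tfrac12\nabla W^T\nabla W=O(b^2).$$
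For compactly supported fields, integration by parts gives $\|\nabla\tau\|_{L^2}^2\le2\|\operatorname{sym}\nabla\tau\|_{L^2}^2$. Applied to $t$ times a cutoff, this shows that $\|\nabla t\|_{L^2(A_4)}\le Cb^2$. Hence $\nabla w^T\nabla W$ is $O(b^2)$ in $L^2(A_4)$, as well as $O(b)$ uniformly. Splitting $\nabla W$ into normal and tangential parts, we obtain
$$\big\|S-\nabla^2w\cdot N+\tfrac12B^TB\big\|_{L^2(A_4)}\le Cb^3.\tag{2}$$

*Bias.* Fix $\ell=\ell_K$. Since $b^{3/2}\le\ell\le b$, Lemma 1 applies in Step 4. A point $u(x_0)+\nabla u(x_0)s$ of the tangent plane has tangential coordinate $t(x_0)+(I+O(b))s$ and normal coordinate $N(x_0)+B(x_0)s$. So the affine function $\beta^*$ has value $N(x_0)+O(b^3)$ at $x_0$ and slope $B(x_0)+O(b^2)$.

Within distance $C\ell$ of $x_0$, it therefore agrees with $N$ up to $O(\ell^2)$, and its slope agrees with $\nabla N$ up to $O(\ell)$. By Lemma 1, the same holds for $\mathbb E\beta^{x_0}$. Thus $e=\mathbb E\hat N-N$ satisfies $e=O(\ell^2)$ and $\nabla e=O(\ell)$ on $A_4$.

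Now $\nabla\mathbb E\hat N=B+\nabla e+O(b^2)$, and $\hat N,\hat N'$ are independent. Consequently
$$\mathbb E\hat S_\ell=\nabla^2w\cdot N-\tfrac12B^TB-\operatorname{sym}(B^T\nabla e)+O(\ell^2).$$
We have $\chi B^T\nabla e=\nabla(\chi B^Te)+O(\ell^2)$ and $\chi B^Te=O(b^3)$. Together with (2), this gives
$$\|\mathcal F_K(\chi\,\mathbb E\hat S_\ell-\chi S)\|_{H^{-1}}\le C(K^{-1}\ell^2+b^3),\tag{3}$$
where the norm is taken on the torus.

*Fluctuations.* At each point of $A_4$, Lemma 1 gives
$$\|\hat N\|_{\rm rms}\le C(b^2+\varepsilon\ell^{-d/2}),\qquad\|\nabla\hat N\|_{\rm rms}\le C(b+\varepsilon\ell^{-d/2-1}).$$
By independence of the two runs, $\|\hat S_\ell\|_{\rm rms}\le C(b^2+\varepsilon^2\ell^{-d-2})$.

Values of $\hat S_\ell$ at points more than $C\ell$ apart use the Poisson processes on disjoint sets, so they are independent. Each Fourier coefficient of $\chi\hat S_\ell$ therefore has standard deviation at most $C\ell^{d/2}(b^2+\varepsilon^2\ell^{-d-2})$. There are $O(K^d)$ modes in the band, so
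$$\mathbb E\|\mathcal F_K(\chi\hat S_\ell-\chi\,\mathbb E\hat S_\ell)\|_{H^{-1}}\le CK^{-1}(K\ell)^{d/2}(b^2+\varepsilon^2\ell^{-d-2})\le C(b^\kappa+K^{-1}\ell^2),\tag{4}$$
where $\kappa=5/2$ for $d=1$ and $\kappa=3$ for $d\ge2$. The last step uses $K\ell\le1$ and $K^{d/2}\varepsilon^2\le\ell^{(d+8)/2}$.

*Summation.* The modes of $\chi S$ omitted in Step 5 have $H^{-1}$ norm at most $Cb\|\chi S\|_{L^2}\le Cb^3$. The quantity $K^{-1}(K^{d/2}\varepsilon^2)^{4/(d+8)}$ is monotone in $K$. Evaluating it at $K=1$ and $K=1/b$ shows that
$$K^{-1}\ell_K^2\le\ell_0^2+b^3+\varepsilon^{8/(d+8)}.$$
Finally,
$$b^3\le b^\kappa\le\ell_0^2+\varepsilon^{8/(d+8)}.\tag{5}$$
This is clear if $b=\ell_0$. Otherwise $b=\varepsilon^{2/(d+4)}$. For $d=1$ we then have $b^\kappa=\varepsilon\le\varepsilon^{8/9}$. For $d\ge2$, the inequality $\varepsilon^2\le\ell_0^{d+2}$ gives $b^3\le\ell_0^{3(d+2)/(d+4)}\le\ell_0^2$.

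Summing (3) and (4) over the $O(\log n)$ bands and restricting to $A_6$ completes the proof. ∎

**Proof of Theorem 5.** For $y\in\Omega_\rho$, let $x=\Psi(y)=\Pi_w(u(y))$. Then $|x-y|\le Cb^2$, so $x\in A_6$, and
$$\nabla w(x)^T(u(y)-w(x))=0.$$
Expanding this equation gives $\Psi(y)=y+t(y)+O(b^4)$. Differentiating it gives $\nabla\Psi=I+O(b)$, so $\Psi$ is bi-Lipschitz on the convex set $\Omega_\rho$. Since $\nabla t=O(b)$,
$$\hat\Phi(u(y))=y+(t-\hat t)(\Psi(y))+O(b^3).$$

Let $t_0$ be the $L^2(A_6)$ projection of $t$ onto the infinitesimal rigid motions. Its coefficients are $O(b^2)$, so $y\mapsto y+t_0(\Psi(y))$ is within $O(b^4)$ of a rigid motion. By Theorem 3 and the definition of $\hat t$,
$$\|t-t_0-\hat t\|_{L^2(A_6)}\le C\|S-\operatorname{sym}\nabla\hat t\|_{H^{-1}(A_6)}\le2C\|S-\hat S\|_{H^{-1}(A_6)}.$$
Lemma 3 and (5) now give
$$\mathbb E\,\mathcal L(\hat\Phi)\le C(\ell_0^2+\varepsilon^{8/(d+8)})\log n+O(n^{-3}).$$
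The theorem follows from $m\ge cn/\log^2n$. ∎

### 6.2 Proof of Theorem 6, parts (A) and (B)

The notation of the algorithms is no longer needed, and we reuse some of its letters. Let
$$\mathcal B=[0,5]\times[0,1]^{d-1},\qquad\mathcal B_-=[1/4,3/4]^d,\qquad\mathcal B_+=\mathcal B_-+4e_1.$$
Let $q$ be a large even integer and $h=1/q$.

Each manifold below is parameterized as a graph by a map $U$ on $\mathcal B$, padded with zero coordinates if necessary. It comes with a diffeomorphism $y$ from $\mathcal B$ onto a box $\Omega$ such that $\nabla y^T\nabla y=\nabla U^T\nabla U$. In every case, $\nabla^2U$ is bounded in terms of $d$, and $y$ tends to the identity in $C^2$ as $h\to0$. Thus $(\Omega,U\circ y^{-1})\in\mathcal U$ when $\Lambda\ge\Lambda_0(d)$. We sample $x\in\mathcal B$ with a density between $1/10$ and $2/5$, so that $Y=y(x)$ has an allowed density.

**Lemma 4.** *Consider two priors on such models, indexed by $\theta\in\{0,1\}$. Suppose that $U$ equals one fixed map on $\mathcal B_-\cup\mathcal B_+$. Suppose also that, for a fixed map $y_*$ and $0<\Delta\le1$, we have $y=y_*$ on $\mathcal B_-$ and $y=y_*+\theta\Delta e_1$ on $\mathcal B_+$. If the two laws of the data are within total variation distance $1/2$, then $\mathcal R(n,\sigma)\ge c\Delta$.*

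**Proof.** Let $L_\theta$ be the $L^2(\mathcal B_-\cup\mathcal B_+)$ distance, modulo rigid motions, between $\hat\Phi\circ U$ and the map $y$ of hypothesis $\theta$. Both numbers can be computed from the data. Under hypothesis $\theta$, $\min\{1,L_\theta\}\le C\mathcal L(\hat\Phi)$.

Rigid motions preserve the distance between the averages of a map over $\mathcal B_-$ and over $\mathcal B_+$. For $y$, this distance differs by at least $\Delta/2$ between the hypotheses. Hence $L_0+L_1\ge c\Delta$. The test that picks the smaller $L_\theta$ errs with average probability at least $1/4$, and each error forces $\mathcal L(\hat\Phi)\ge c\Delta$. ∎

Fix a smooth nondecreasing function $\alpha$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. For (A) and (B), let $x$ be uniform on $\mathcal B$ and take
$$U(x)=\big(x,\ h^2V(a_\theta(x_1),qx_2,\dots,qx_d)\big),\qquad a_\theta(x_1)=q(x_1+\theta\alpha(x_1)).$$
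In both parts, $\nabla V^T\nabla V(t)$ will be diagonal. Its $i$-th entry $\varphi_i(t_i)$ will be a fixed $1$-periodic function of $t_i$ alone, with $\varphi_1\not\equiv0$.

The $i$-th diagonal entry of $\nabla U^T\nabla U$ then depends only on $x_i$, and we define $y_i(x_i)$ as the integral of its square root from $0$ to $x_i$. The two hypotheses differ on $\mathcal B_+$ by the shift
$$\Delta=\frac{h^2}2\int_2^3\big[(1+\alpha')^2\varphi_1(a_1)-\varphi_1(a_0)\big]\,dx_1+O(h^4).$$
As $q\to\infty$, the integral tends to $\int_0^1\varphi_1\cdot\int_2^3(2\alpha'+\alpha'^2)>0$. So $\Delta\ge ch^2$, and it remains to bound the total variation distance.

**Proof of (A).** Take $V(t)=\sin(2\pi t_1)$, and let $q$ be the least even integer above $8\sqrt{\log n}/\sigma$. Only the first and the $(d+1)$-th coordinates of an observation carry information. Their characteristic functions under the two hypotheses differ at $(\omega,\tau)$ by
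$$\frac15e^{-\sigma^2(\omega^2+\tau^2)/2}\int\chi(x)e^{i\omega x}\Big(e^{i\tau h^2\sin2\pi a_1(x)}-e^{i\tau h^2\sin2\pi a_0(x)}\Big)dx,$$
where $\chi$ is a fixed smooth cutoff equal to $1$ on $[2,3]$.

Expand $s\mapsto e^{i\tau h^2\sin2\pi s}$ in a Fourier series. Its coefficients have modulus at most $1$, and the constant terms cancel. For $k\ne0$ and $|\omega|\le q$, the phase $\omega x+2\pi ka_\theta(x)$ has derivative at least $|k|q$ in modulus, and its higher derivatives are $O(|k|q)$. Repeated integration by parts and summation over $k$ bound the integral by $C_jq^{-j}$ for every $j\ge2$. For $|\omega|>q$ we use the Gaussian factor instead.

By Fourier inversion, the two densities differ uniformly by at most
$$C_j\sigma^{-2}(q^{-j}+e^{-\sigma^2q^2/4}).$$
This is $O(n^{-3})$ for $j\ge5/a$, with a constant depending on $a$. Both laws put mass at most $Ce^{-1/(2\sigma^2)}$ outside a fixed rectangle. So the laws of $n$ observations are within $o(1)$ in total variation, and Lemma 4 applies. ∎

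**Proof of (B).** Let $\phi$ be smooth and supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\phi(t-j)^2=1$. Index the standard basis of $\mathbb R^{2^d}$ by $\{0,1\}^d$. For signs $s_j$, put
$$V(t)=\sum_{j\in\mathbb Z^d}s_j\prod_{i=1}^d\phi(t_i-j_i)\;e_{j\bmod2}.\tag{6}$$
Terms with the same basis vector have disjoint supports, and $\sum_j\phi\phi'(t-j)=0$. Hence, for every choice of signs, $\nabla V^T\nabla V$ is diagonal with entries $\sum_j\phi'(t_i-j)^2$.

Give sign $+1$ to the terms whose support, in the variable $x$, meets $\{x_1\le1\}\cup\{x_1\ge4\}$. Since $q$ is even, these are the same functions under both hypotheses. Give the other terms independent uniform signs.

Reveal the noiseless $x$-coordinates of the sample, which can only increase the total variation distance. We compare both hypotheses with the common model in which the terms with random signs are deleted. Given the $x$-coordinates, these terms shift a Gaussian vector in mutually orthogonal directions. The $j$-th shift has squared length $\sigma^2b_j$ with $b_j\le h^4n_j/\sigma^2$, where $n_j$ counts the points in its support.

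The conditional second moment of the likelihood ratio is $\prod_j\cosh b_j$. So the Kullback–Leibler divergence from the common model is at most
$$\tfrac12\,\mathbb E\sum_jb_j^2\le C\sigma^{-4}(n^2h^{d+8}+nh^8).$$
Let $h_*=(\sigma^2/n)^{2/(d+8)}$. By assumption, $nh_*^d\ge1$. For $h$ between $c_1h_*/2$ and $c_1h_*$, the divergence is at most $Cc_1^8$. For small $c_1$, Pinsker's inequality and Lemma 4 finish the proof. ∎

### 6.3 Proof of Theorem 6, part (C)

We may take $\sigma=0$, since an estimator can add noise itself, and we may assume $\gamma<1$. Constants may now depend on $\gamma$. Let $q$ be the least even integer above $n^{(1+\gamma)/d}$.

Divide $q\mathcal B$ into $N=5q^d=O(n^2)$ unit cells. Let $\Gamma_j$ be the set of lattice points within sup-distance $d+3$ of cell $j$, and call the points of $\bigcup_j\Gamma_j$ *vertices*. For an integer valued function $\xi$ on the vertices, its *pattern at $j$* is its restriction to $\Gamma_j$ modulo additive constants. A vertex $v$ is *active* if $q\le v_1\le4q$. Define the ramp
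$$g(v)=\min\{\max\{v_1-2q,0\},q\}.$$
Let $\zeta$ vanish at inactive vertices and have independent values at active ones, with $\mathbb P(\zeta_v=i)\propto e^{-\kappa|i|}$ for $i\in\mathbb Z$. Put $\lambda=2n/N\le n^{-\gamma}$.

We first show that suitable sampling weights hide the ramp. We then turn the ramp into length.

**Lemma 5.** *For a sufficiently small constant $\kappa>0$, there are laws $\pi_0,\pi_1$ of a pair $(s,\xi)$, with weights $s_j\in[1,2]$, that have the following properties.*

*(i) Under $\pi_\theta$, $\xi$ is distributed as $\zeta+\theta g$.*

*(ii) Given $(s,\xi)$, draw independent counts $k_j\sim\mathrm{Poisson}(\lambda s_j)$. Let $\mathbb Q_\theta$ be the joint law of the counts and of the patterns at the cells with $k_j>0$. Then $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to0$.*

**Proof.** *Flattening the ramp.* Let $L=\lceil3/\gamma\rceil$, and let $R$ be a large constant. For a set $F$ of cells, join two vertices if they lie in a common $\Gamma_j$ with $j\in F$. On each resulting component of diameter at most $R$, let $g_F$ equal the minimum of $g$ on that component. Elsewhere let $g_F=g$.

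Then $g_\emptyset=g$ and $|g_F-g|\le R$. For large $n$, $g_F=g$ at inactive vertices. If $R$ is large enough in terms of $d$ and $L$, two more properties hold.

- The value $g_F(v)$ depends only on the cells of $F$ within distance $2R$ of $v$.
- If $j\in F$ and $g_F$ is not constant on $\Gamma_j$, then $F$ has at least $2L+1$ cells within distance $R$ of $j$. Indeed, the component of $\Gamma_j$ must have diameter greater than $R$.

*The priors.* Let $\nu$ be uniform on $2L+1$ fixed points of $[1,2]$. By Lagrange interpolation, there is a signed measure $\mu_0$ on these points with $\int p\,d\mu_0=p(0)$ for all polynomials $p$ of degree at most $2L$. Put $\mu_1=\nu-\mu_0$. Thus $\mu_0$ has total mass $1$ and $\mu_1$ has total mass $0$. Define
$$\pi_\theta(s,\xi)=\sum_F\ \prod_{j\in F}\mu_1(s_j)\prod_{j\notin F}\mu_0(s_j)\ \mathbb P(\zeta+\theta g_F=\xi).\tag{7}$$
Summing over $s$ leaves only the term $F=\emptyset$. This gives total mass $1$ and property (i). The measure $\pi_0$ is the product of $\nu^{\otimes N}$ and the law of $\zeta$. We must check that $\pi_1$ is nonnegative.

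*Positivity.* We follow the induction of [8]. Fix $(s,\xi)$ with $\xi=g$ at inactive vertices, since otherwise $\pi_1(s,\xi)=0$. Let $\mathsf E$ denote summation over $F$ against the signed product measure that gives cell $j$ the weight $\mu_1(s_j)/\nu(s_j)$ if $j\in F$, and $\mu_0(s_j)/\nu(s_j)$ otherwise. These two weights are bounded and sum to $1$. For a set $A$ of active vertices, put
$$Z(A)=\mathsf E\prod_{v\in A}(1+e_v),\qquad e_v(F)=\frac{\mathbb P(\zeta_v=\xi_v-g_F(v))}{\mathbb P(\zeta_v=\xi_v-g(v))}-1.$$
When $A$ contains all active vertices, $\pi_1(s,\xi)$ is a positive multiple of $Z(A)$.

Each $e_v$ depends on a bounded number of cells, and $|e_v|\le e^{\kappa R}-1$. Hence $|\mathsf E\prod_{v\in I}e_v|\le(C\kappa)^{|I|}$ for every set $I$ of active vertices. Call two vertices adjacent if some cell is within $2R$ of both. This graph has bounded degree. Let $I^+$ consist of $I$ and its neighbours. Expanding the product and isolating the connected component of a given $v\in A$, we find
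$$Z(A)=Z(A\setminus v)+\sum_{\substack{I\subset A\text{ connected}\\ v\in I}}\Big(\mathsf E\prod_{v'\in I}e_{v'}\Big)Z(A\setminus I^+).$$

We claim that $Z(A)\ge Z(A\setminus v)/2>0$, and argue by induction on $|A|$, starting from $Z(\emptyset)=1$. The inductive hypothesis gives $0<Z(A\setminus I^+)\le2^{|I^+|}Z(A\setminus v)$. At most $C^i$ connected sets of size $i$ contain $v$, and $|I^+|\le C|I|$. So the sum is at most $Z(A\setminus v)\sum_{i\ge1}(C\kappa)^i$ in absolute value. For small $\kappa$ this proves the claim, and hence $\pi_1\ge0$.

*Typical counts.* Call a cell *occupied* if $k_j>0$. Link occupied cells that are within distance $10R$, and call the resulting connected sets *blocks*. Say that $k$ is *typical* if every block has total count at most $L$. An atypical $k$ has total count at least $L+1$ within a bounded distance of some cell. This has $\mathbb Q_0$-probability $O(N\lambda^{L+1})=o(1)$. It therefore suffices to show that $\mathbb Q_1/\mathbb Q_0=1+o(1)$ uniformly over the outcomes with typical counts and positive $\mathbb Q_0$-probability.

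*The likelihood ratio.* Fix such an outcome. Merge the overlapping sets $\Gamma_j$ of occupied cells into disjoint *patches* $H$. The observed patterns specify exactly the restriction of $\xi$ to each patch, modulo a constant. Let $\varrho_H(F)$ be the probability that $\zeta+g_F$ fits this specification on $H$, divided by the probability that $\zeta$ does.

If $g_F$ is constant on $H$, then $\varrho_H(F)=1$. Patches have bounded size, so for large $n$ this is always the case when $H$ contains an inactive vertex. On the other patches $g_F$ has bounded oscillation, and the form of the law of $\zeta$ gives $\varrho_H(F)\le C$.

For a measure $\mu$ on $[1,2]$, write $\tilde\mu(k)=\int e^{-\lambda s}(\lambda s)^k/k!\,d\mu(s)$. By (7), the likelihood ratio equals
$$\mathsf E_k\prod_H\varrho_H(F),$$
where the signed product measure $\mathsf E_k$ gives cell $j$ the weight $\tilde\mu_1(k_j)/\tilde\nu(k_j)$ if $j\in F$, and $\tilde\mu_0(k_j)/\tilde\nu(k_j)$ otherwise.

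For $0\le k\le L$, Taylor expansion in $\lambda s$ gives
$$\tilde\mu_0(k)=\mathbf 1\{k=0\}+O(\lambda^{2L+1}),\qquad\tilde\nu(k)\ge c\lambda^k,\qquad\tilde\nu(0)=1-O(\lambda).$$
So an occupied cell lies outside $F$ with weight $O(\lambda^{L+1})$, and an empty cell lies in $F$ with weight $O(\lambda)$. All weights are bounded.

Different blocks involve disjoint sets of cells, each of bounded size. The likelihood ratio therefore factorizes over blocks. By the second property of $g_F$, the product of the $\varrho_H(F)$ in a block equals $1$ unless one of its occupied cells is outside $F$, or at least $L+1$ nearby empty cells are in $F$. These configurations have total absolute weight $O(\lambda^{L+1})$. Each block thus contributes a factor $1+O(\lambda^{L+1})$, and the ratio is $1+O(N\lambda^{L+1})=1+o(1)$. ∎

**Proof of (C).** By property (i), with probability $1-o(1)$ every pattern has oscillation at most $C\log n$. We condition both priors on this event, which changes them by $o(1)$ in total variation.

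*The coordinates.* Let $\psi(t)=\sum_v\xi_v\chi_0(t-v)$, with $\chi_0$ as in Section 3.2. Put $\tau=c_2/\log n$ for a small constant $c_2$, and define
$$y(x)=\sqrt{1+h^2}\,\big(x+\tau h^3\psi(x/h)\,e_1\big).$$
The function $\psi(x/h)$ equals $0$ for $x_1\le7/8$ and $\theta q$ for $x_1\ge33/8$. So $y$ maps $\mathcal B$ onto a box, and it has the form required in Lemma 4 with $\Delta=\tau h^2\sqrt{1+h^2}$. Regarding $\nabla\psi$ as a row vector, we have $\nabla y^T\nabla y=I+h^2(I+E(x/h))$, where
$$E=(1+h^2)\big(2\tau\operatorname{sym}(e_1\nabla\psi)+\tau^2h^2\nabla\psi^T\nabla\psi\big).$$
The field $E$ depends only on local differences of $\xi$, and $\|E\|_{C^3}\le Cc_2$.

*The manifold.* We construct $V$ with $\nabla V^T\nabla V=I+E$. Choose $d(d+1)/2$ vectors $\omega$ such that the matrices $\omega\omega^T$ form a basis of the symmetric matrices and sum to $I$. A linear image of the vectors $e_i+e_j$, $i\le j$, will do. The map
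$$V_0(t)=\big(\cos\langle\omega,t\rangle,\ \sin\langle\omega,t\rangle\big)_\omega\in\mathbb R^{d(d+1)}$$
is free and isometric. Translating $t$ only rotates its values.

For $i=0,\dots,d$, consider the grid of cubes of side $d+1$ with corners in $(d+1)\mathbb Z^d+i(1,\dots,1)$. Each coordinate of a point is at distance less than $1/2$ from the walls of at most one grid. So every point is at distance at least $1/2$ from all the walls of some grid. Hence there is a smooth periodic partition of unity $\vartheta_0,\dots,\vartheta_d$ in which $\vartheta_i$ vanishes within $1/4$ of the walls of grid $i$.

Apply Theorem 4 separately in each cube of grid $i$ that meets $q\mathcal B$, using one fixed solution for each cube and each possible right-hand side. The constants are the same for all cubes. For small $c_2$, this gives $V^{(i)}$ with
$$(\nabla V^{(i)})^T\nabla V^{(i)}=I+(d+1)\vartheta_iE,\qquad\|V^{(i)}-V_0\|_{C^2}\le1.$$
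Put $V=(d+1)^{-1/2}(V^{(0)},\dots,V^{(d)})$ and $U(x)=(x,h^2V(x/h))$. Then $U$ takes values in $\mathbb R^{d+d(d+1)^2}$, and $\nabla U^T\nabla U=\nabla y^T\nabla y$. The restriction of $V$ to cell $j$ is determined by $j$ and the pattern at $j$. The patterns over $\mathcal B_\pm$ are constant, so $U$ is one fixed map there.

*The sample.* Let $x$ have density proportional to $s_j$ on the rescaled cell $j$. Given the counts and the observed patterns, place $k_j$ uniform points in cell $j$ and apply $U$. This produces a Poisson sample of mean size at least $2n$, by a rule that does not depend on $\theta$. With probability $1-o(1)$ it has at least $n$ points, and $n$ of them chosen at random form an independent sample from the model.

By Lemma 5, the two laws of the data are within $o(1)$ in total variation. Lemma 4 gives
$$\mathcal R(n,0)\ge c\,n^{-2(1+\gamma)/d}/\log n.$$
Since $\gamma$ is arbitrary, (C) follows. ∎

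### 6.4 Proofs of the corollaries

**Proof of Corollary 1.** The upper bound is Theorem 5. For the lower bound, consider the largest term of $r(n,\sigma)$.

If it is $n^{-2/d}$, use (C).

If it is $\sigma^2$, then $\sigma\ge1/n$. The risk is nondecreasing in $\sigma$, so we may apply (A) at the level $\min\{\sigma,n^{-a}\}$, for arbitrarily small $a$.

The third term is at most $\max\{\sigma,n^{-1/d}\}^{4(d+2)/(d+8)}$, so it can exceed both others only if $d\le3$. In that case $2^d\le d(d+1)^2$, and (B) applies. ∎

**Proof of Corollary 2.** Take $U(x)=(x,h^2V(x/h))$ with $V$ as in (6), and two sign vectors that differ at one interior index. The two graphs have slopes $O(h)$ and a vertical gap of $2h^2$ at one point. Their Hausdorff distance is therefore at least $h^2$.

After the $x$-coordinates are revealed, the Kullback–Leibler divergence between the samples is at most $Cnh^{d+4}/\sigma^2$. Taking $h$ to be a small multiple of $(\sigma^2/n)^{1/(d+4)}$ and applying Le Cam's two-point method gives the lower bound.

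Its exponent $2(1+2a)/(d+4)$ is smaller than $2/d$ when $a<2/d$, smaller than $2a$ when $a>1/(d+2)$, and always smaller than $4(1+2a)/(d+8)$. Theorem 5 completes the proof. ∎
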